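\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{natbib}

\newcommand{\T}{^\mathrm{T}}
\newcommand{\Sn}{\mathfrak{S}_n}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bmm}{\mathbf{m}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\bS}{\boldsymbol{\Sigma}}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
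\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Monte Carlo permutation tests of mixed models]{Exact and nearly most powerful Monte Carlo permutation tests of non-exchangeable mixed models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Roach and Valdar showed that the most powerful generalized permutation test of a non-exchangeable null model is the limit of tests based on uniformly sampled permutations. It is shown that such sampling can require a number of permutations exponential in the number $n$ of observations. An approximation based on the ranks of simulated data is introduced and is shown to be exact for every number of simulations. For every mixed model with normal errors and sub-Gaussian random effects, whatever their dependence, $\exp(C\log^2(n/\varepsilon))$ simulations bring it within $\varepsilon$ of the most powerful generalized permutation test, in mean under the null. This order is optimal up to the constant $C$ on a class that also contains slightly truncated mixed models: with $\exp(c\log^2 n)$ simulations and evaluations of the null density, any generalized permutation test has trivial power in some problem where the most powerful one has power tending to one. For Gaussian models the number of simulations is polynomial in $n$ if the covariance has a fixed number of large eigenvalues, and polynomial in $\log n$ if it has none. The same upper bounds hold for the estimation of $p$-values.
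\end{abstract}

\maketitle

\section{Introduction and Preliminaries}
\subsection{Introduction}

A permutation test takes the observed values as given and asks whether their arrangement is surprising. When the observations come from related individuals, some arrangements are more probable than others even under the null hypothesis. \citet{RoachValdar} account for this by weighting each arrangement by the null density $g_0$, and they identify the most powerful test $\varphi$ of this kind. The weights do not change when $g_0$ is multiplied by an exchangeable function. Unlike the likelihood ratio test, therefore, $\varphi$ remains exact under every such distortion of the null model.

The test $\varphi$ involves $n!$ weights. Theorem 4.4 of \citet{RoachValdar} states that an approximation built from $s$ uniformly sampled permutations converges to $\varphi$ pointwise as $s\to\infty$ with $n$ fixed. It does not say whether the approximation is exact, or how $s$ must grow with $n$.

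For exchangeable null models both questions are well understood. Exactness and power of Monte Carlo tests are treated by \citet{Dwass}, \citet{Jockel} and \citet{HemerikGoeman}, and non-uniform sampling of permutations by \citet{Ramdas} and \citet{KimKim}. Without exchangeability, the level can be controlled by the corrected importance sampling of \citet{Harrison} or by the Markov chain constructions of \citet{BesagClifford}; see \citet{BarberRamdas} for recent developments. These guarantees hold however poor the sampler is, and so do not control power. For independent, non-identically distributed observations, as in the conditional permutation test of \citet{Berrett}, the weights are the terms of a permanent and can be sampled approximately in polynomial time \citep{JSV}. For dependent observations this structure is lost. In linear mixed models one may instead permute decorrelated residuals \citep{Abney}, but the result is not a generalized permutation test. We know of no earlier bound, subexponential in $n$, on the cost of approximating $\varphi$ in general mixed models.

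This paper provides such bounds. The second section constructs a test from the ranks of $s$ data sets simulated under $g_0$. Borrowing ranks from simulated data is the ``indirect approach'' of \citet{RoachValdar}, and also underlies the surrogate data of \citet{Theiler}. Here the borrowed ranks are accepted or rejected by the exchange algorithm of \citet{Murray} and are used in the serial test of \citet{BesagClifford}. The resulting test is exact for every $s$, and its distance from $\varphi$ is bounded in terms of the dependence between the ranks and the order statistics of the data.

The third section shows that this dependence is weak in every mixed model, even when the observations themselves are strongly dependent. The main result, Theorem \ref{thm:main}, is that $\exp(C\log^2(n/\varepsilon))$ simulations give error $\varepsilon$, uniformly in the level and the test statistic. Nothing is assumed about the joint distribution of the random effects beyond a moment bound. For Gaussian models whose kinship matrix has $d$ large eigenvalues, Theorem \ref{thm:gauss} reduces the number to $n^d$ times a power of $\log n$.

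The fourth section gives lower bounds. Uniform sampling needs $e^{cn}$ permutations in models where a power of $\log n$ suffices for the new test. Moreover, by Theorem \ref{thm:lower}, no procedure that learns about $g_0$ by simulation and evaluation can improve the order $\log^2 n$ of the exponent in the main result. The final section treats $p$-values.

The error is measured in mean under $g_0$. It therefore controls power against contiguous alternatives, and against those with polynomially bounded likelihood ratio, but not against arbitrarily remote ones. As in \citet{RoachValdar}, the null weights are assumed known. Constants have not been optimized.

\subsection{Preliminaries}

Throughout, $n\ge3$ and $\alpha,\varepsilon\in(0,1)$. A permutation $\pi\in\Sn$ acts by $\pi\bx=(x_{\pi(1)},\ldots,x_{\pi(n)})$. Let $T=\{\bt\in\R^n:t_1<\cdots<t_n\}$. Points with tied coordinates have measure zero and are ignored. Every other point is uniquely $\bx=\rho(\bx)\bt(\bx)$, with ranks $\rho(\bx)\in\Sn$ and order statistics $\bt(\bx)\in T$. Under $g_0$, the density of the order statistics and the conditional distribution of the data given them are:
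$$ r(\bt)=\sum_{\sigma\in\Sn}g_0(\sigma\bt),\qquad P_{\bt}(\sigma\bt)=\frac{g_0(\sigma\bt)}{r(\bt)}. $$
A {\em generalized permutation test} at level $\alpha$ is a function with values in $[0,1]$ whose mean under $P_{\bt}$ is $\alpha$ for almost every $\bt$ with $r(\bt)>0$.

Let $g_1$ be the alternative density and $l=g_1/g_0$. For a probability distribution $Q$ with finite support and a point $\bx$ of that support, define:
$$ \chi_Q(\bx)=\min\left\{1,\ \frac{\left(\alpha-Q[l>l(\bx)]\right)_+}{Q[l=l(\bx)]}\right\}. $$
This function has mean $\alpha$ under $Q$. It is a {\em threshold function}: it equals one above some value of $l$, equals zero below that value, and is constant at that value. Of any two threshold functions on the same set, one is everywhere at least as large as the other.

The most powerful generalized permutation test is $\varphi(\bx)=\chi_{P_{\bt(\bx)}}(\bx)$ \citep[Proposition 2.7]{RoachValdar}. Where $g_0(\bx)=0$, both $\varphi$ and its approximations are set equal to one. The upper bounds below remain true if $l$ is replaced by any other statistic.

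The letters $c$ and $C$ denote positive constants, which may change from line to line and depend only on the parameter $\kappa$ of the statement concerned. The notation $\asymp$ means equality up to such factors.

\section{Approximate Tests Based on Simulated Ranks}

\subsection{Definition of the Approximate Test and Exactness}

An {\em exchange step} from a point $\sigma\bt$ with $g_0(\sigma\bt)>0$ proceeds as follows. Draw a new point from $g_0$, and write it as $\tau\bz$ with $\tau\in\Sn$ and $\bz\in T$. Move to $\tau\bt$ with probability
$$ \min\left\{1,\ \frac{g_0(\tau\bt)\,g_0(\sigma\bz)}{g_0(\sigma\bt)\,g_0(\tau\bz)}\right\}, $$
and otherwise remain at $\sigma\bt$. A step costs one simulation, one sort, and three new evaluations of $g_0$, which is needed only up to a constant factor. The transition probabilities satisfy:
\begin{equation}\label{eq:flow}
g_0(\sigma\bt)\,\mathcal K(\sigma\bt,\tau\bt)\ge\int_T\min\left\{g_0(\sigma\bt)g_0(\tau\bz),\,g_0(\tau\bt)g_0(\sigma\bz)\right\}d\bz,
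\end{equation}
with equality if $\sigma\ne\tau$. The right side is symmetric in $\sigma$ and $\tau$, so $\mathcal K$ is reversible with respect to each $P_{\bt}$.

\begin{definition}\label{def:test}
Given the data $\bx$, choose $J$ uniformly from $\{0,\ldots,s\}$ and put $\bX_J=\bx$. Generate $\bX_{J+1},\ldots,\bX_s$ and, independently, $\bX_{J-1},\ldots,\bX_0$ by successive exchange steps from $\bx$. Let $Q$ be the empirical distribution of $\bX_0,\ldots,\bX_s$. The {\em rank exchange test} rejects with probability $\chi_Q(\bx)$. Its test function is $\hat\varphi_s(\bx)=\Ex\chi_Q(\bx)$.
\end{definition}

\begin{proposition}\label{prop:exact}
For every $g_0$ and every $s$, $\hat\varphi_s$ is a generalized permutation test at level $\alpha$. If the set $\{g_0>0\}$ is invariant under permutations, then $\hat\varphi_s(\bx)\to\varphi(\bx)$ for every $\bx$ as $s\to\infty$.
\end{proposition}
\begin{proof}
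Let the data have distribution $P_{\bt}$. By reversibility, $(\bX_0,\ldots,\bX_s)$ is a stationary path whatever the value of $J$, and so is independent of $J$. Given the path, the data point $\bX_J$ therefore has distribution $Q$, under which $\chi_Q$ has mean $\alpha$.

If $\{g_0>0\}$ is invariant, all transition probabilities between arrangements of $\bt$ are positive by (\ref{eq:flow}). Then $Q\to P_{\bt}$ in probability by the ergodic theorem for finite chains, and $Q\mapsto\chi_Q(\bx)$ is bounded and continuous at $P_{\bt}$.
\end{proof}

\subsection{Rate of Convergence}

The {\em error} of the rank exchange test is defined to be
$$ e_s=\Ex\left|\chi_Q(\bX)-\varphi(\bX)\right|, $$
where the data $\bX$ have density $g_0$. Clearly $\int|\hat\varphi_s-\varphi|g_0\le e_s$. Consequently the loss of power satisfies, for every $\lambda>0$:
\begin{equation}\label{eq:power}
0\le\int(\varphi-\hat\varphi_s)\,g_1\le\lambda e_s+\int_{\{l>\lambda\}}g_1 .
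\end{equation}

If ranks and order statistics were independent, every exchange would be accepted and the chain would sample $P_{\bt}$ independently. The following definition measures the departure from this situation.

\begin{definition}
A density $g$ on $\R^n$ is {\em $(M,\delta)$-separable} if there exist a probability distribution $p$ on $\Sn$ and a probability density $\nu$ on $T$ such that:
$$ \sum_{\sigma\in\Sn}\int_T\left(g(\sigma\bt)-Mp(\sigma)\nu(\bt)\right)_+d\bt\le\delta. $$
\end{definition}

\begin{lemma}\label{lem:sep}
Separability has the following properties.
\begin{itemize}
\item[a)] If $g$ is $(M,\delta)$-separable, then any density $g'$ is $(M,\delta+\|g-g'\|_1)$-separable, and any density $g'\le\kappa g$ is $(\kappa M,\kappa\delta)$-separable.
\item[b)] A mixture of $k$ densities, each $(M,\delta)$-separable, is $(kM,\delta)$-separable.
\item[c)] Let $\bX$ have density $g$, let $W$ be a random element that determines $\rho(\bX)$, and let $\bt=\bt(\bX)$ have conditional density $q(\cdot\mid W)$. Let $\nu_1,\ldots,\nu_k$ be fixed densities on $T$. If $q(\bt\mid W)\le M\max_j\nu_j(\bt)$ with probability at least $1-\delta$, then $g$ is $(kM,\delta)$-separable.
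\end{itemize}
\end{lemma}
\begin{proof}
Statement a) is immediate. For b), let $p$ be the corresponding mixture of the $p_j$ and let $\nu=k^{-1}\sum_j\nu_j$, so that $\nu_j\le k\nu$. For c), take the same $\nu$ and let $p$ be the distribution of $\rho(\bX)$. The part of the distribution of $(\rho,\bt)$ on which the inequality holds has density at most $kMp\nu$, and the rest has mass at most $\delta$.
\end{proof}

The next proof is a comparison of the kind used in the theory of weak Poincar\'e inequalities \citep{Andrieu}.

\begin{theorem}\label{thm:rate}
If $g_0$ is $(M,\delta)$-separable, then for every $g_1$, $\alpha$ and $s$:
$$ e_s^2\le4\left(\frac{M^2}{s+1}\right)^{1/4}+2\delta. $$
In particular, $e_s\le\varepsilon$ if $\delta\le\varepsilon^2/4$ and $s\ge8^4M^2\varepsilon^{-8}$.
\end{theorem}
\begin{proof}
Put $N=s+1$ and $b=\varphi-\alpha$. On the support of $Q$, both $\chi_Q$ and $\varphi$ are threshold functions, so their difference has constant sign. Since the data have distribution $Q$ given the path:
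$$ e_s=\Ex\left|\int(\chi_Q-\varphi)\,dQ\right|\le\sqrt V,\qquad V=\Ex\left(\frac1N\sum_{j=0}^sb(\bX_j)\right)^2. $$

Regard $\mathcal K$ as a self-adjoint contraction of $L^2(g_0)$, and let $\Psi(\lambda)=N^{-2}\sum_{i,j=0}^s\lambda^{|i-j|}$. For $\lambda\in[-1,1]$ the matrix $(\lambda^{|i-j|})$ is positive semidefinite, and
$$ (1-\lambda)\sum_{j=0}^s\lambda^{|i-j|}=1+\lambda-\lambda^{i+1}-\lambda^{s-i+1}\le2. $$
Hence $\Psi\ge0$ and $(1-\lambda)\Psi(\lambda)\le2/N$. The function $k=\Psi(\mathcal K)b$ takes values in $[-\alpha,1-\alpha]$, and $V=\langle b,k\rangle$. By the spectral theorem:
\begin{equation}\label{eq:dirichlet}
\Ex\left(k(\bX_0)-k(\bX_1)\right)^2=2\langle k,(I-\mathcal K)k\rangle\le4V/N,
\end{equation}
where $(\bX_0,\bX_1)$ is one stationary step. Let $\bX$ and $\bX'$ be independent draws from $P_{\bt}$, with $\bt$ drawn from $r$. Since $b$ has mean zero under $P_{\bt}$:
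\begin{equation}\label{eq:cov}
V=\tfrac12\Ex\left[(b(\bX)-b(\bX'))(k(\bX)-k(\bX'))\right]\le\tfrac12\Ex\left|k(\bX)-k(\bX')\right|.
\end{equation}

It remains to compare the two pairs. By an arbitrarily small increase of $M$, it may be assumed that $p>0$. Define:
$$ w(\sigma,\bt)=\frac{g_0(\sigma\bt)}{p(\sigma)r(\bt)},\qquad O(\sigma,\tau)=\int_T\min\{w(\sigma,\bz),w(\tau,\bz)\}\,r(\bz)\,d\bz. $$
Let $w_-$ and $w_+$ be the smaller and the larger of $w(\sigma,\bt)$ and $w(\tau,\bt)$. At $(\sigma\bt,\tau\bt)$, the pair $(\bX,\bX')$ has density $r(\bt)p(\sigma)p(\tau)w_-w_+$. By (\ref{eq:flow}), the pair $(\bX_0,\bX_1)$ has density at least $r(\bt)p(\sigma)p(\tau)w_-O(\sigma,\tau)$. For any $R>0$, the first density is thus at most $R\sqrt N$ times the second on the set
$$ G=\{w_+\le R,\ O\ge N^{-1/2}\}. $$

For each $\bt$, the permutations with $w>R$ have $p$-mass at most $1/R$. Separability therefore gives $\Prob[w>R]\le\delta+M/R$ under $g_0$. For the pair $(\bX,\bX')$, the event $\{w_+\le R,\ O<N^{-1/2}\}$ has probability at most
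$$ R\sum_{O(\sigma,\tau)<N^{-1/2}}p(\sigma)p(\tau)O(\sigma,\tau)\le R/\sqrt N. $$
So this pair falls outside $G$ with probability at most $\eta=2\delta+2M/R+R/\sqrt N$. From (\ref{eq:cov}), the Cauchy--Schwarz inequality on $G$, and (\ref{eq:dirichlet}):
$$ V\le\left(\frac{RV}{\sqrt N}\right)^{1/2}+\frac\eta2\le\frac V2+\frac{R}{2\sqrt N}+\frac\eta2. $$
Therefore $V\le2R/\sqrt N+2M/R+2\delta$. Take $R=M^{1/2}N^{1/4}$.
\end{proof}

\section{Application to Mixed Models}

Separability will be established through Lemma \ref{lem:sep} c). The conditional density of the order statistics given the ranks has an intractable normalizing constant, but its logarithmic gradient is explicit. A logarithmic Sobolev inequality converts a bound on the gradient into a bound on the density.

\subsection{Comparison with Independent Observations}

Write $\Ent(u)=\Ex u\log u-\Ex u\log\Ex u$. Let $\Gamma(F)$ be a non-negative quadratic form in $\nabla F$, with coefficients that may depend on the point. A density $\nu$ is said to {\em admit} $\Gamma$ if
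$$ \Ent_\nu(e^F)\le\Ex_\nu\left[e^F\,\Gamma(F)\right] $$
for all $F$ that are locally Lipschitz on its closed support and have $\Ex_\nu e^F<\infty$. The standard normal density admits $\frac12|\nabla F|^2$, and a product of densities admits the sum of their forms \citep{Gross}. The next lemma records two known consequences; for inequalities of type b) see \citet{Stannat}.

\begin{lemma}\label{lem:lsi}
Let $m\ge1$.
\begin{itemize}
\item[a)] The order statistics $y_k$ of $m$ independent standard exponential variables admit $\sum_ky_k(\partial_kF)^2$.
\item[b)] Let $f$ be smooth and positive on a compact interval $I$, and let $P_I=\int_If$. The order statistics $t_k$ of $m$ independent draws from the density $f/P_I$ on $I$ admit:
$$ \frac{P_I}{m}\,\min_{a\in\R}\int_I\Bigg(\sum_{k:\,t_k\le x}\frac{\partial_kF}{f(t_k)}-a\Bigg)^2f(x)\,dx. $$
\end{itemize}
\end{lemma}
\begin{proof}
An exponential variable is half the sum of the squares of two independent standard normal variables. The chain rule gives a) for unordered variables, and it suffices to apply this to the symmetric extension of $F$.

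For b), a change of variables reduces to $f=1$ on $[0,1]$. Write $t_k=(y_1+\cdots+y_k)/S$, where $y_1,\ldots,y_{m+1}$ are independent exponential variables with sum $S$. Let $H(x)=\sum_{k:t_k>x}\partial_kF$ and $\bar H=\int_0^1H$. Then $S\,\partial F/\partial y_j$ is the value of $H-\bar H$ on the $j$-th spacing, which has length $y_j/S$. Hence:
$$ \sum_jy_j\left(\frac{\partial F}{\partial y_j}\right)^2=\frac1S\int_0^1(H-\bar H)^2. $$
Finally, $S$ is independent of $\bt$, and $\Ex S^{-1}=1/m$.
\end{proof}

\begin{lemma}\label{lem:tail}
If $\nu$ admits $\Gamma$ and $q=e^F\nu$ is a probability density with $F$ as above, then for $K\ge0$ and $L\ge1$:
$$ \Prob_q[F>4K+L]\le e^{-L}+4\Ex_q\left(\Gamma(F)-K\right)_+. $$
\end{lemma}
\begin{proof}
Let $u=\exp(-(4K+L-F)_+)\le1$. Then $\Gamma(F+\log u)\le4\Gamma(F)$, and so:
$$ \Ex_q[uF]\le\Ex_q[uF]+\Ent_q(u)=\Ent_\nu(ue^F)\le4\Ex_q[u\,\Gamma(F)]. $$
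It follows that $\Ex_q[u(F-4K)]\le4\Ex_q(\Gamma(F)-K)_+$. The quantity $u(F-4K)$ is at least $1$ where $F>4K+L$, and is at least $-e^{-L}$ everywhere.
\end{proof}

\subsection{Arbitrary Random Effects}

\begin{definition}
For $\kappa\ge2$, let $\mathcal M_n(\kappa)$ be the class of densities $g_0$ such that $g_0\le\kappa g$, where $g$ is the density of a mixed model
\begin{equation}\label{eq:model}
\bX=\bZ+\bxi,\qquad\bxi\sim N(0,\bI)\text{ independent of }\bZ,\qquad\frac1n\sum_{i=1}^n\Ex e^{Z_i^2/\kappa}\le2.
\end{equation}
\end{definition}

The principal case is $g_0=g$. The inequality also allows the sample to be conditioned on an event of probability at least $1/\kappa$. The coordinates of $\bZ$ may depend on one another in any way. After a change of scale, which does not affect the test, the class contains the model with covariance $\sigma^2(\bA+\lambda^2\bI)$ considered by \citet{RoachValdar} whenever $A_{ii}\le\kappa\lambda^2/4$ for all $i$, regardless of the spectrum of $\bA$.

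The proof below compares the data, given $\bZ$, with an independent sample from their average marginal density. A related comparison, without conditioning on ranks, is made by \citet{HanNilesWeed}. The last step is a form of the entropy bound for normal mixtures of \citet{GhosalVaart}.

\begin{lemma}\label{lem:mixed}
For $L\ge\log n$, the density of (\ref{eq:model}) is $(e^{CL^2},Ce^{-L})$-separable.
\end{lemma}
\begin{proof}
Let $\gamma$ be the standard normal density on $\R$, and $f_{\bz}(x)=n^{-1}\sum_i\gamma(x-z_i)$. Put $B=\sqrt{2\kappa L}$, and divide $[-2B,2B]$ into $D=\lceil4B^2\rceil\le CL$ equal cells, each of length at most $1/B$. For a cell $I$, let $m_I$ be the number of observations in $I$ and $P_I=\int_If_{\bZ}$. Take $W=(\bZ,\rho(\bX),\bmm)$, where $\bmm=(m_I)$.

Let $\mathcal E$ be the event that $\max_i|Z_i|\le B$, that $\sum_Im_I=n$, and that $P_I\ge e^{-3L}$ for every occupied cell. This event is determined by $W$. By (\ref{eq:model}), the normal tail bound, and $\Ex[m_I\mid\bZ]=nP_I$:
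$$ \Prob[\mathcal E^c]\le2ne^{-2L}+2ne^{-\kappa L}+nDe^{-3L}\le Ce^{-L}. $$

{\em The gradient.} Fix $\bZ=\bz\in[-B,B]^n$ and write $f=f_{\bz}$. On the set of $\bt\in T$ with counts $\bmm$, define the density
$$ \nu_{\bz,\bmm}(\bt)=\prod_I\frac{m_I!}{P_I^{m_I}}\prod_{k=1}^nf(t_k). $$
It is a product over cells, and so admits the sum $\Gamma$ of the forms in Lemma \ref{lem:lsi} b). On the same set, $q(\bt\mid W)$ is proportional to $\prod_i\gamma(x_i-z_i)$, where $\bx=\rho\bt$. For $F=\log(q/\nu_{\bz,\bmm})$ this gives:
$$ \frac{\partial F}{\partial x_i}=z_i-\bar z(x_i),\qquad\bar z(x)=\frac{\sum_jz_j\gamma(x-z_j)}{\sum_j\gamma(x-z_j)}\in[-B,B]. $$
On $[-2B,2B]$ we have $|f'/f|=|\bar z(x)-x|\le3B$, so $f$ varies by a factor of at most $e^3$ on a cell. In particular $P_I/f\le e^3/B$ on $I$. For a fixed cell $I$ and a fixed $x\in I$, put:
$$ c_i=\frac{P_I\,(z_i-\bar z(X_i))}{2e^3f(X_i)}\,1\{X_i\in I,\ X_i\le x\},\qquad R_{I,x}=\frac1{m_I}\Big(\sum_ic_i\Big)^2, $$
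with $R_{I,x}=0$ if $m_I=0$. Taking $a=0$ in Lemma \ref{lem:lsi} b) shows that on $\mathcal E$:
\begin{equation}\label{eq:gamma}
\Gamma(F)\le4e^6\sum_I\int_IR_{I,x}\,\frac{f(x)}{P_I}\,dx.
\end{equation}

{\em Concentration.} Conditionally on $\bZ=\bz$ alone, the $c_i$ are independent and $|c_i|\le1\{X_i\in I\}$. Also $\sum_i\Ex c_i=0$, because $\sum_i(z_i-\bar z(y))\gamma(y-z_i)=0$ for every $y$. Since $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, it follows for $|\theta|\le\frac12$ that:
$$ \Ex\exp\Big(\theta\sum_ic_i-\theta^2m_I\Big)\le\prod_i(1+\theta\Ex c_i)\le1. $$
The event $\{m_I=k,\ R_{I,x}>y\}$ is empty unless $y<k$. In that case the choices $\theta=\pm\frac12\sqrt{y/k}$ bound its probability by $2e^{-y/4}$. Summing over $k\le n$ and integrating in $y$ gives $\Ex(R_{I,x}-12L)_+\le8e^{-2L}$. By (\ref{eq:gamma}) and Jensen's inequality, for $K=48e^6DL\le CL^2$:
$$ \Ex\left[(\Gamma(F)-K)_+1_{\mathcal E}\right]\le CDe^{-2L}\le Ce^{-L}. $$
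Apply Lemma \ref{lem:tail} conditionally on $W$ and integrate over $\mathcal E$. With probability at least $1-Ce^{-L}$, the event $\mathcal E$ occurs and
\begin{equation}\label{eq:qbound}
q(\bt\mid W)\le e^{CL^2}\nu_{\bZ,\bmm}(\bt).
\end{equation}

{\em Reduction to a finite list.} Let $\eta=\frac12e^{-4L-3}$. For $|x|\le2B$ and $|z|\le B$, the number $y=(x-z)^2/2$ is at most $9\kappa L$. The first $k$ terms of the series for $e^{-y}$ have error at most $(ey/k)^k$, which is less than $\eta/4$ for a suitable $k\le CL$. Thus every $f_{\bz}$ with $\bz\in[-B,B]^n$ lies within $\eta/4$, in the supremum norm on $[-2B,2B]$, of a polynomial of degree less than $2k$ and norm at most one.

Choose a maximal family of such functions $f_{\bz'}$ at mutual distances greater than $\eta$. Their polynomials are $\eta/2$-separated in the unit ball of a space of dimension $2k$. By comparison of volumes the family has at most $(1+4/\eta)^{2k}\le e^{CL^2}$ members. On $\mathcal E$ we have $f_{\bZ}\ge e^{-3L-3}$ on every occupied cell, so some member satisfies $|f_{\bz'}/f_{\bZ}-1|\le1/(2n)$ on all these cells. For that member:
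$$ \nu_{\bZ,\bmm}\le\left(\frac{2n+1}{2n-1}\right)^n\nu_{\bz',\bmm}\le3\nu_{\bz',\bmm}. $$
There are at most $(n+1)^D\le e^{CL^2}$ vectors $\bmm$. The result now follows from (\ref{eq:qbound}) and Lemma \ref{lem:sep} c), applied to the list of densities $\nu_{\bz',\bmm}$.
\end{proof}

\begin{theorem}\label{thm:main}
Let $g_0\in\mathcal M_n(\kappa)$. For every alternative $g_1$ and every level $\alpha$, the rank exchange test is exact for all $s$, and $e_s\le\varepsilon$ whenever
$$ s\ge\exp\left(C\log^2(n/\varepsilon)\right). $$
For such $s$ and every $\lambda>0$, its power falls short of that of the most powerful generalized permutation test by at most $\lambda\varepsilon+\int_{\{l>\lambda\}}g_1$.
\end{theorem}
\begin{proof}
Exactness is Proposition \ref{prop:exact}. Take $L=\log(C'n/\varepsilon^2)$ in Lemma \ref{lem:mixed}, with $C'$ a sufficiently large constant. By Lemma \ref{lem:sep} a), $g_0$ is $(M,\varepsilon^2/4)$-separable with $\log M\le C\log^2(n/\varepsilon)$. Apply Theorem \ref{thm:rate} and (\ref{eq:power}).
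\end{proof}

\subsection{Gaussian Random Effects}

When the covariance is well conditioned, a single comparison density and three cells are enough. The following result of \citet[Theorem 1(i)]{CDP} is used. If the joint covariance of jointly Gaussian vectors $V_1,\ldots,V_n$ is at most $\Lambda$ times its block diagonal part, then $\Ex\prod_ih_i(V_i)\le\prod_i(\Ex h_i(V_i)^\Lambda)^{1/\Lambda}$ for all measurable $h_i\ge0$. Since $\log y\le y-1$, this implies:
\begin{equation}\label{eq:holder}
\log\Ex\exp\sum_iu_i(V_i)\le\frac1\Lambda\sum_i\Ex\left[e^{\Lambda u_i(V_i)}-1\right].
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $\bI\preceq\bS\preceq\kappa\bI$ and $\max_i|\mu_i|\le\kappa$. For $L\ge1+\log\log n$, the density of $N(\bmu,\bS)$ is $(e^{CL},Ce^{-L})$-separable.
\end{lemma}
\begin{proof}
Rescale so that $2\bI\preceq\bS\preceq2\kappa\bI$, and write $\bX=\bZ+\bxi$ with $\bZ\sim N(\bmu,\bS-\bI)$ independent of $\bxi\sim N(0,\bI)$. Then (\ref{eq:holder}) holds for $V_i=(Z_i,\xi_i)$ with $\Lambda=2\kappa$.

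{\em Marginal estimates.} Let $f_i$ be the density of $X_i$, and let $f=n^{-1}\sum_if_i$. Put $\lambda_i=f_i/(nf)$, $\psi_i(x)=(x-\mu_i)/\Sigma_{ii}$, and $\psi=-f'/f=\sum_i\lambda_i\psi_i$. Let $v(x)$ be the smaller of $\int_{-\infty}^xf$ and $\int_x^\infty f$, and let $\langle x\rangle=(1+x^2)^{1/2}$. The usual bounds on Mills' ratio, averaged over $i$, give:
\begin{equation}\label{eq:mills}
f(x)/v(x)\asymp\langle x\rangle,\qquad\log(1/v(x))\asymp\langle x\rangle^2,\qquad|\psi_i(x)|+|\psi(x)|\le C\langle x\rangle.
\end{equation}
The variable $\zeta_i=\xi_i-\psi_i(X_i)$ is centered normal with variance at most one, and is independent of $X_i$. Define:
$$ b_i=(\xi_i-\psi(X_i))\frac{v(X_i)}{f(X_i)},\qquad\omega(x)=\frac{1+\sum_i\lambda_i(x)(\psi_i(x)-\psi(x))^2}{\langle x\rangle^2}. $$
Then $\omega\le C$, $|b_i|\le C(1+|\zeta_i|/\langle X_i\rangle)$, and:
\begin{equation}\label{eq:moments}
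\sum_i\lambda_i(x)\Ex[b_i\mid X_i=x]=0,\qquad\sum_i\lambda_i(x)\Ex\big[b_i^2e^{|b_i|}\mid X_i=x\big]\le C\omega(x).
\end{equation}
Differentiating $\psi$ shows that $\sum_i\lambda_i(\psi_i-\psi)^2=\sum_i\lambda_i\psi_i'-\psi'\le1-\psi'$. By (\ref{eq:mills}), the set $\{v\ge1/n\}$ lies in $[-B,B]$ for some $B\le C\sqrt{\log n}$. Integration by parts then gives:
\begin{equation}\label{eq:trace}
\int_{\{v\ge1/n\}}\frac{\omega f}{v}\,dx\le C\int_{-B}^B\frac{2-\psi'(x)}{\langle x\rangle}\,dx\le C\log(2+B)\le CL.
\end{equation}

{\em The cells.} For $p\le\frac12$, call the two half-lines on which $v<p$ the tails, and the interval between them the middle. Let $N$ be the number of observations in the tails. By (\ref{eq:holder}), $\log\Ex e^{N/\Lambda}\le4np/\Lambda$. Put $C_1=4+\Lambda$. If $L\le n/(2C_1)$, take $p=L/n$. The event $\mathcal E=\{N\le C_1L\}$ then has probability at least $1-e^{-L}$, and on it the middle contains at least $n/2$ observations. If $L>n/(2C_1)$, take $p=\frac12$, so that there is no middle, and let $\mathcal E$ be the whole space. In both cases $np\le CL$, and the vector $\bmm$ of cell counts takes at most $CL^2$ values on $\mathcal E$.

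Take $W=(\rho(\bX),\bmm)$. Let $\nu_{\bmm}$ be the density of the order statistics of $n$ independent draws from $f$, given the counts $\bmm$. For $F=\log(q/\nu_{\bmm})$:
$$ \frac{\partial F}{\partial x_i}=\psi(X_i)-\left(\bS^{-1}(\bX-\bmu)\right)_i=-\Ex[\xi_i-\psi(X_i)\mid\bX]. $$
Under $f$ conditioned on a tail, $\log(p/v)$ is standard exponential. Use Lemma \ref{lem:lsi} a) in the tails, in the coordinates $Y_i=\log(p/v(X_i))$. Use Lemma \ref{lem:lsi} b) in the middle, with $a$ the value of the partial sum at the median of $f$. By the conditional Jensen inequality, on $\mathcal E$:
\begin{equation}\label{eq:gamma2}
\Gamma(F)\le\Ex\left[\Gamma_0+2\|S_+\|^2+2\|S_-\|^2\ \middle|\ \bX\right],
\end{equation}
where
$$ \Gamma_0=\sum_{i:\,v(X_i)<p}Y_ib_i^2,\qquad S_\pm(y)=\frac1{\sqrt n}\sum_{i\in I_\pm}\frac{b_i}{v(X_i)}1\{v(X_i)\ge y\}. $$
Here $I_+$ and $I_-$ index the observations above and below the median of $f$, and the norm is that of $L^2(p,\frac12)$.

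{\em The tails.} By (\ref{eq:mills}), $Y_i\le C\langle X_i\rangle^2$, and so $Y_ib_i^2\le C(Y_i+\zeta_i^2)$ in the tails. Moreover:
$$ \sum_i\Ex\left[e^{(Y_i+\zeta_i^2)/4}\,1\{v(X_i)<p\}\right]\le2np\cdot\tfrac43\cdot\sqrt2\le CL. $$
Thus (\ref{eq:holder}) gives $\Ex e^{c\Gamma_0}\le e^{CL}$.

{\em The middle.} Here $p=L/n$. The norm of $S=S_\pm$ is bounded by averaging over Gaussian directions, a device used by \citet{CatoniGiulini}. Let $\mathcal A$ be the set of continuous paths $\beta$ on $[p,\frac12]$ with $\beta(p)=0$ and $|\beta(y)|\le\sqrt n\,y$ for all $y$. For $\beta\in2\mathcal A$:
$$ \int S\,d\beta=\sum_{i\in I_\pm:\,v(X_i)>p}b_i\,\frac{\beta(v(X_i))}{\sqrt n\,v(X_i)}, $$
and the coefficients of the $b_i$ lie in $[-2,2]$. Let $0<\theta\le1/(2\Lambda)$. From (\ref{eq:holder}), (\ref{eq:moments}) and $e^y-1\le y+y^2e^{|y|}$:
$$ \log\Ex e^{\theta\int S\,d\beta}\le C\theta^2\mathcal Q(\beta),\qquad\mathcal Q(\beta)=\int_p^{1/2}\frac{\beta(y)^2}{y^2}\,\omega\,dy, $$
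where $\omega$ is regarded as a function of $y=v(x)$ on the relevant side of the median.

Hardy's inequality gives $\mathcal Q(\beta)\le C\|\beta'\|^2$ for absolutely continuous $\beta$ with $\beta(p)=0$. Now let $\beta$ be an independent Brownian motion started from zero at time $p$. Then $\Ex\mathcal Q(\beta)\le CL$ by (\ref{eq:trace}). Hence $\mathcal Q(\beta)$ is a weighted sum of independent $\chi^2_1$ variables, with weights at most $C$ and total weight at most $CL$. Fixing $\theta$ at a small enough constant, we obtain:
\begin{equation}\label{eq:smooth}
\Ex\left[e^{\theta\int S\,d\beta}\,1\{\beta\in2\mathcal A\}\right]\le\Ex e^{C\theta^2\mathcal Q(\beta)}\le e^{CL}.
\end{equation}

For fixed $S\ne0$, put $\eta(y)=\sqrt L\int_p^yS/\|S\|$. Then $|\eta(y)|\le\sqrt{Ly}\le\sqrt n\,y$, so $\eta\in\mathcal A$. The Cameron--Martin formula for the shift by $\eta$, followed by the symmetry of $\mathcal A$, gives:
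\begin{align*}
\Ex_\beta\left[e^{\theta\int S\,d\beta}\,1\{\beta\in2\mathcal A\}\right]
&\ge e^{\theta\sqrt L\|S\|-L/2}\,\Ex_\beta\left[e^{\int(\theta S-\eta')\,d\beta}\,1\{\beta\in\mathcal A\}\right]\\
&\ge e^{\theta\sqrt L\|S\|-L/2}\,\Prob[\beta\in\mathcal A].
\end{align*}
By the formula for Brownian motion crossing a line, $\Prob[\beta\notin\mathcal A]\le2e^{-2np}\le\frac12$. Together with (\ref{eq:smooth}), this yields $\Ex e^{\theta\sqrt L\|S\|}\le e^{CL}$.

The exponential moments of $\Gamma_0$ and $\|S_\pm\|$, with (\ref{eq:gamma2}), imply $\Ex[(\Gamma(F)-K)_+1_{\mathcal E}]\le Ce^{-L}$ when $K$ is a sufficiently large constant multiple of $L$. Lemma \ref{lem:tail}, applied given $W$, shows that $\mathcal E$ occurs and $q(\bt\mid W)\le e^{CL}\nu_{\bmm}(\bt)$ with probability at least $1-Ce^{-L}$. Lemma \ref{lem:sep} c) completes the proof.
\end{proof}

Population structure typically gives a kinship matrix a few large eigenvalues. Each of these costs at most a factor of $n$.

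\begin{theorem}\label{thm:gauss}
Let $g_0$ be the density of $N(\bmu,\bI+\bA)$, where $\bA$ is positive semidefinite, $|\mu_i|\le\kappa$ and $A_{ii}\le\kappa$ for all $i$, and at most $d$ eigenvalues of $\bA$ exceed $\kappa$. For every $g_1$ and $\alpha$:
\begin{itemize}
\item[a)] If $d=0$, then $e_s\le\varepsilon$ for $s\ge(\varepsilon^{-1}\log n)^C$.
\item[b)] In general, $e_s\le\varepsilon$ for $s\ge n^d(\log n)^{C'}$, where $C'$ depends only on $\kappa$, $d$ and $\varepsilon$.
\end{itemize}
\end{theorem}
\begin{proof}
For a), take $L=\log\log n+\log(C/\varepsilon^2)$ in Lemma \ref{lem:gauss} and apply Theorem \ref{thm:rate}.

For b), write $\bA=\bA_0+\bB\bB\T$ with $0\preceq\bA_0\preceq\kappa\bI$ and $\bB\in\R^{n\times d}$. The rows of $\bB$ have length at most $\sqrt\kappa$. The null model is the mixture of $N(\bmu+\bB\mathbf u,\bI+\bA_0)$ over a standard normal $\mathbf u\in\R^d$, and the components at $\mathbf u$ and $\mathbf u'$ are within $\sqrt{\kappa n}\,|\mathbf u-\mathbf u'|$ in $L^1$. Restrict $\mathbf u$ to a ball whose radius depends on $d$ and $\varepsilon$, and round it to a grid with mesh a small multiple of $n^{-1/2}$. This shows that $g_0$ is within $\varepsilon^2/8$ in $L^1$ of a mixture of at most $C'n^{d/2}$ components, with all coordinates of their means bounded by $C'$.

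Each component is $((\log n)^{C'},\varepsilon^2/8)$-separable by Lemma \ref{lem:gauss}. By Lemma \ref{lem:sep} a) and b), $g_0$ is $(n^{d/2}(\log n)^{C'},\varepsilon^2/4)$-separable, after increasing $C'$. Apply Theorem \ref{thm:rate}.
\end{proof}

\section{Lower Bounds on the Number of Simulations}

\subsection{Uniformly Sampled Permutations}

Let $\pi_1,\ldots,\pi_s$ be independent uniform permutations, and let $U$ be the distribution on $\bx,\pi_1\bx,\ldots,\pi_s\bx$ with weights proportional to $g_0$. When the sampled likelihood ratios are distinct, $\chi_U(\bx)$ is the approximate test of \citet{RoachValdar} with the observed point included in the sample. It is also the randomized form of the test of \citet{Harrison}. In keeping with the general theory of importance sampling \citep{ChatterjeeDiaconis}, it essentially ignores the data until $s$ is exponentially large.

\begin{proposition}\label{prop:uniform}
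Let $\bX\sim N(0,\bS)$ have density $g_0$, with $\bI\preceq\bS\preceq\kappa\bI$. Let $\bS_\pi$ be the covariance of $\pi\bX$, and let $\bar\bS$ be its average over $\Sn$. If $\|\bS-\bar\bS\|_F^2\ge n/\kappa$ in the Frobenius norm, then for every $g_1$:
$$ \Ex\left|\chi_U(\bX)-\alpha\right|\le2se^{-cn}. $$
\end{proposition}
\begin{proof}
Let $\Delta=\sum_kg_0(\pi_k\bX)/g_0(\bX)$. The definition of $\chi_U$ gives $|\chi_U(\bX)-\alpha|\le\min\{1,\Delta\}\le\sqrt\Delta$. It therefore suffices to bound the mean of $(g_0(\pi\bX)/g_0(\bX))^{1/2}$ by $2e^{-cn}$ for a uniform $\pi$. Given $\pi$, this mean equals
$$ \prod_j\left(\frac{2\sqrt{\lambda_j}}{1+\lambda_j}\right)^{1/2}\le\exp\Big(-c\sum_j(\lambda_j-1)^2\Big)\le\exp\left(-c\|\bS-\bS_\pi\|_F^2\right), $$
where the $\lambda_j\in[1/\kappa,\kappa]$ are the eigenvalues of $\bS^{-1/2}\bS_\pi\bS^{-1/2}$. The variable $\|\bS-\bS_\pi\|_F^2=2\|\bS\|_F^2-2\tr(\bS\bS_\pi)$ has mean $2\|\bS-\bar\bS\|_F^2\ge2n/\kappa$. A transposition alters only two rows and two columns of $\bS_\pi$, each of length at most $\kappa$, and so changes this variable by at most $16\kappa^2$. By Azuma's inequality, with the values of $\pi$ revealed one at a time, it is less than $n/\kappa$ with probability at most $e^{-cn}$.
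\end{proof}

For an example, take independent pairs of twins, with variance $2$ and covariance $1$ within each pair. Let the alternative shift the means of the first pair by $(1,-1)$. The function $\alpha+\min\{\alpha,1-\alpha\}\operatorname{sign}(x_1-x_2)$ is a generalized permutation test, so the power of $\varphi$ exceeds $\alpha$ by a fixed amount. By Proposition \ref{prop:uniform} and contiguity, the power of uniform sampling tends to $\alpha$ for $s\le e^{cn/2}$. By Theorem \ref{thm:gauss} a) with $\varepsilon=1/\log n$, the rank exchange test attains the power of $\varphi$ in the limit with $s=(\log n)^C$.

\subsection{Arbitrary Procedures}

A {\em procedure with $s$ calls} is a randomized rule that knows $n$, $\alpha$, $g_1$ and the data, and makes at most $s$ adaptively chosen calls before deciding. A call returns either an independent draw from $g_0$ or the exact value of $g_0$ at a chosen point. No other limit is placed on computation. The procedure is {\em valid} if, for every $g_0\in\mathcal M_n(2)$, its rejection probability under $P_{\bt}$ is at most $\alpha$ for almost every $\bt$ with $r(\bt)>0$. The rank exchange test is a valid procedure with $4s+1$ calls.

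\begin{theorem}\label{thm:lower}
Fix $\alpha$. There are densities $g_1$ on $\R^n$ and numbers $\delta_n\to0$ with the following property for all large $n$. For every valid procedure with
$$ s\le\exp\left(\tfrac1{201}\log^2n\right) $$
calls, there exists $g_0\in\mathcal M_n(2)$ with $g_1\le g_0/\alpha$ for which the procedure has power at most $\alpha+\delta_n$, while the most powerful generalized permutation test has power at least $1-\delta_n$.
\end{theorem}
\begin{proof}
Put $d=\lfloor(\log n)/20\rfloor$, $m=\lfloor n^{4/5}\rfloor$ and $\mathcal J=\{1,\ldots,\lfloor n^{1/10}\rfloor\}^d$. The number $K=|\mathcal J|$ satisfies $\log K\sim(\log^2n)/200$, so $s/K\to0$. For $j\in\mathcal J$, fix a vector $\ba_j\in\R^n$ with $j_km$ coordinates equal to $k/\sqrt d$ for each $k=1,\ldots,d$, and all other coordinates zero. At most $dn^{9/10}$ coordinates are non-zero, so for large $n$:
\begin{equation}\label{eq:subg}
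\frac1n\sum_i\exp\left(\tfrac12(\ba_j)_i^2\right)\le1+dn^{-1/10}e^{d/2}\le2.
\end{equation}

{\em The order statistics reveal $j$.} With $\pi$ denoting the number in this paragraph only, define:
$$ u_k(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{d\theta^2/2}\cos\big(\theta(\sqrt d\,x-k)\big)\,d\theta. $$
For a standard normal $\xi$ and an integer $k'$, we have $\Ex u_k(k'/\sqrt d+\xi)=1\{k'=k\}$. Also $|u_k|\le e^{5d}\le n^{1/4}$. The sets
$$ D_j=\Big\{\bx:\Big|\sum_iu_k(x_i)-j_km\Big|<m/2\text{ for }k=1,\ldots,d\Big\} $$
are disjoint and invariant under permutations. By Chebyshev's inequality, $\ba_j+\bxi$ lies outside $D_j$ with probability at most $4dn^{3/2}/m^2$, which tends to zero.

{\em Arrangements are hard to guess.} Let $\bz$ be a rearrangement of $\ba_j$. Let $G_{\bz}$ be the set of $\bx\in D_j$ for which $x_i>\sqrt d/2$ holds for at most a quarter of all indices $i$, and for at least three quarters of the indices with $z_i=\sqrt d$. By Markov's inequality, $\Prob[\bz+\bxi\in G_{\bz}]\to1$ uniformly in $\bz$. Let $g_{\bz}$ be the density of $\bz+\bxi$ conditioned on $G_{\bz}$. For large $n$ it is at most twice the density of $N(\bz,\bI)$. By (\ref{eq:subg}), every mixture of densities $g_{\bz}$ therefore belongs to $\mathcal M_n(2)$.

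If $\bb$ is a uniformly random rearrangement of $\ba_j$, the indices with $b_i=\sqrt d$ form a uniformly random set of size at least $m$. The inequality of \citet{Hoeffding} for sampling without replacement gives:
\begin{equation}\label{eq:guess}
\Prob[\by\in G_{\bb}]\le e^{-m/2}\quad\text{for every fixed }\by\in\R^n.
\end{equation}

{\em The models.} Let $\bb_j$, $j\in\mathcal J$, be independent uniform rearrangements of the $\ba_j$, and put:
$$ g_1=\frac1K\sum_jg_{\ba_j},\qquad g_0=\alpha g_1+\frac{1-\alpha}K\sum_jg_{\bb_j}. $$
Since $g_{\sigma\bz}(\sigma\bx)=g_{\bz}(\bx)$, the order statistics have the same density under $g_0$ and $g_1$. Hence $\alpha g_1/g_0$ is a generalized permutation test at level $\alpha$. It equals one on each set $G_{\ba_j}\setminus G_{\bb_j}$. By (\ref{eq:guess}), the power $\beta^*$ of $\varphi$ satisfies $\Ex(1-\beta^*)\le e^{-m/2}$, the mean being taken over the $\bb_j$.

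{\em The power of the procedure.} Fix $j$, and let the data have density $g_{\ba_j}$. Form $g_0'$ from $g_0$ by replacing $\bb_j$ with an independent uniform rearrangement $\bb'$ of $\ba_{j'}$, for some $j'\ne j$. On the invariant set $D_j$, the density $g_0'$ is proportional to $g_{\ba_j}$. By validity, when its calls are answered from $g_0'$ the procedure rejects with probability at most $\alpha$.

Consider an auxiliary run in which evaluations are answered from $g_0-(1-\alpha)K^{-1}g_{\bb_j}$. Draws are made by first choosing a component of $g_0$, and the run is abandoned if the component $g_{\bb_j}$ is chosen. This run is independent of $(\bb_j,\bb')$. By (\ref{eq:guess}), except with probability at most $s/K+2se^{-m/2}$, it is completed and makes no evaluation in $G_{\bb_j}\cup G_{\bb'}$. On that event it coincides with the runs for both $g_0$ and $g_0'$, when all three use the same random numbers. Averaging over $j$, the power $\beta$ of the procedure for the null $g_0$ satisfies:
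$$ \Ex\beta\le\alpha+s/K+2se^{-m/2}. $$

It follows that $\Ex[\beta+e^{m/4}(1-\beta^*)]\le\alpha+o(1)$, uniformly over procedures. Some choice of the $\bb_j$ satisfies the same bound, and the corresponding $g_0$ has both required properties.
\end{proof}

When $g_1\le g_0/\alpha$, the loss of power in Theorem \ref{thm:main} is at most $\varepsilon/\alpha$. For such alternatives, the number of calls needed to guarantee any fixed loss of power in $(0,1-\alpha)$ throughout $\mathcal M_n(\kappa)$ is therefore $\exp(\Theta(\log^2n))$. The null models in the lower bound have discrete random effects and are truncated to an event of probability tending to one. The theorem does not decide whether polynomial time suffices for all Gaussian mixed models with bounded variances.

\section{Estimation of Significance}

Let $\vartheta$ be uniform on $[0,1]$ and independent of everything else. With $\bt=\bt(\bx)$ and $Q$ as in Definition \ref{def:test}, the randomized $p$-value of the complete test and its estimate are:
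$$ p=P_{\bt}[l>l(\bx)]+\vartheta P_{\bt}[l=l(\bx)],\qquad\hat p_s=Q[l>l(\bx)]+\vartheta Q[l=l(\bx)]. $$

\begin{corollary}
Under $g_0$, and conditionally on the order statistics, $\hat p_s$ is uniform on $[0,1]$ for every $s$. For the models and values of $s$ in Theorems \ref{thm:main} and \ref{thm:gauss}, $\Ex|\hat p_s-p|\le\varepsilon$ under $g_0$.
\end{corollary}
\begin{proof}
Given the data and the path, the probabilities that $\hat p_s\le\alpha$ and that $p\le\alpha$ are $\chi_Q(\bx)$ and $\varphi(\bx)$ at level $\alpha$. Uniformity follows from Proposition \ref{prop:exact}. Both $p$-values increase with $\vartheta$, so the two events are nested, and:
$$ \Ex|\hat p_s-p|=\int_0^1\Ex\left|\chi_Q(\bX)-\varphi(\bX)\right|d\alpha. $$
The integrand is $e_s$, and the bounds on $e_s$ do not depend on $\alpha$.
\end{proof}

\end{document}
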